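# Selecting a Constant Fraction of Exogenous Events: α-Submodular Maximization Beyond 1 − e^(−α)

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. [1] reduce the selection of $k$ exogenous events, among the $n$ events of a marked temporal point process, to the maximization of a monotone $\alpha$-submodular function. Their main guarantee is a ratio approaching $1-e^{-\alpha}$, with an additive loss $k\epsilon$ under imperfect training. However, this ratio ignores the fraction $c=k/n$, which is large in their application. In this paper, we raise it to

$$r(\alpha,c)=\max\Big\{1-(1-c)^{\alpha/c},\ \ 1-\Big(\alpha+\sqrt{1-\alpha+\tfrac{\alpha c}{1-c}}\Big)^{-2}\Big\},$$

which is strictly larger for all $\alpha\in(0,1]$ and $c\in(0,1)$. The assumptions and the additive loss are unchanged, and the number of trainings remains linear in $n$. Next, we compare $r(\alpha,c)$ with the best ratio attainable from subexponentially many exact evaluations. The two are equal when $c\le\alpha/2$ and when $c=1/2$, and they are within one percent for every $\alpha$ and every $c\le 1/2$.

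## 1 Introduction

Some events of a marked temporal point process (MTPP) are caused by earlier events, and others by outside sources. Zhang et al. [1] separate the two kinds by choosing a set $\mathcal S$ of at most $k$ events that maximizes the trained likelihood $F(\mathcal S)$. Their Theorem 7 applies to every monotone $\alpha$-submodular $F$. If each training is accurate up to $\epsilon$, then stochastic greedy [2] uses $O(n\log(1/\delta))$ trainings and gives

$$\mathbb E[F(\mathcal S)]\ge(1-e^{-\alpha}-\alpha\delta)F(\mathcal S^*)-k\epsilon, \tag{1}$$

where $\mathcal S^*$ is an optimal set.

In the experiments of [1], 30% to 40% of the events are exogenous. For submodular functions ($\alpha=1$), such large budgets are known to permit better ratios [7, 8]. However, those algorithms use exact diminishing returns, in particular for lossless rounding. For general monotone $\alpha$-submodular functions with $\alpha<1$, we know of no earlier ratio above $1-e^{-\alpha}$ at these budgets as $n\to\infty$.

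### 1.1 Our contributions

**A larger ratio under imperfect training.** We design DENSE-SELECT, which replaces $1-e^{-\alpha}$ in (1) with $r(\alpha,c)$ (Theorem 5). For example, at $\alpha=c=1/2$ the ratio rises from $0.393$ to $5/9$. For small $\alpha$, it rises by a factor of about $1/(1-c)$.

**Characterization of the objective.** We give two rules that turn fractional labels of the events into selection probabilities. Each rule attains one branch of $r(\alpha,c)$, up to an error that is linear in the unknown optimal set (Theorems 3 and 4).

**Matching hardness.** We construct hard $\alpha$-submodular instances (Theorem 2). They show that the optimal ratio is $1-(1-c)^{\alpha/c}$ for $c\le\alpha/2$ and $1-(1+\alpha)^{-2}$ for $c=1/2$. In between, our ratio is at least $0.99$ times the optimal one (Corollary 6).

## 2 Related work

**Optimization of approximately submodular functions.** Das and Kempe [3] prove the ratio $1-e^{-\gamma}$ for the larger class of $\gamma$-weakly submodular functions. Harshaw et al. [5] show that it is optimal for that class when $k/n$ is unrestricted. Bian et al. [4] improve it under an additional curvature assumption, and Fu et al. [6] obtain $1-e^{-\alpha}$ over matroids. In contrast, our improvement depends only on the budget.

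**Selection with a large budget.** The closest results concern $\alpha=1$. Filmus et al. [7] derive the ratio $1-(1-c)^{1/c}$ from measured continuous greedy [9]. Feldman and Kuhnle [8] find the optimal ratio for every $c$, using continuous double greedy [10] for $c\ge1/2$. Their ratio is $r(1,c)$, so our ratio is new only for $\alpha<1$. Our first branch extends the stopping-time argument of [7, 9]. Our second branch is needed even for $c<1/2$, unlike in the submodular case.

**Reduction to linear optimization.** We follow the linearization framework of Pedramfar and Aggarwal [11], with projected gradient ascent [17]. Exponential weights of the kind in Theorem 3 go back to non-oblivious local search [14]. The comparison along a lower and an upper path comes from double greedy. Aggarwal and Lu [12] linearize it for non-monotone DR-submodular functions, and Jadav et al. [13] extend double greedy to weak diminishing returns. Affine selection probabilities are used for coverage functions in [7]. The new step in Theorem 4 is a pair of square identities that couples the two paths through $\alpha$ while meeting the budget.

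**Hardness and inexact oracles.** Our hard instances hide a random set behind a symmetric function, as in [15, 8]. Horel and Singer [16] study how much oracle error submodular maximization tolerates. We keep the error term of (1) and improve the ratio.

## 3 Problem formulation

### 3.1 Problem setup

We identify the observed events with $\mathcal H=[n]$. In [1], $F(\mathcal S)$ is the maximum regularized log-likelihood when the events in $\mathcal S$ are treated as exogenous. We write $F(e\,|\,\mathcal S)=F(\mathcal S\cup\{e\})-F(\mathcal S)$ and use only the following property.

**Definition 1** *Let $\alpha\in(0,1]$. A function $F$ is monotone and $\alpha$-submodular if $F(e\,|\,\mathcal S)\ge\alpha F(e\,|\,\mathcal T)\ge0$ for all $\mathcal S\subseteq\mathcal T$ and $e\notin\mathcal T$.*

**Imperfect training.** As in [1], training on $\mathcal S$ reveals $\widehat F(\mathcal S)$, where $\widehat F$ is an arbitrary fixed function with $0\le F-\widehat F\le\epsilon$ on all sets. Our algorithm uses only differences of values, so we normalize $F(\emptyset)=0$. The guarantees then also hold whenever $F(\emptyset)\ge0$.

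### 3.2 Problem statement

Given $1\le k<n$, we maximize $F(\mathcal S)$ subject to $|\mathcal S|\le k$. We fix an optimal set $\mathcal S^*$ of size $k$ and write $\mathrm{OPT}=F(\mathcal S^*)$. We also put

$$c=\frac kn,\qquad m=\frac c{1-c},\qquad R=\sqrt{1-\alpha+\alpha m},$$

$$r_1=1-(1-c)^{\alpha/c},\qquad r_2=1-(\alpha+R)^{-2},\qquad r=\max\{r_1,r_2\}.$$

Since $1-c<e^{-c}$, we always have $r>1-e^{-\alpha}$.

**Hardness analysis.** For rational $c$, consider randomized algorithms that make $e^{o(n)}$ exact evaluations of $F$. Let $r^*(\alpha,c)$ be the supremum of the expected ratios that they can guarantee on all sufficiently large monotone $\alpha$-submodular instances with $k=cn$. The following theorem bounds this quantity (Proven in Appendix A).

**Theorem 2 (Hardness)**

1. *If $c\le\alpha/2$, then $r^*\le r_1$.*
2. *If $\alpha/2\le c\le1/2$, then $r^*\le\bar\omega/(1+\bar\omega)$, where*
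$$\bar\omega=\alpha(1+m)(1+\lambda m/2),\qquad \lambda=\max\{2\alpha(1-c),\ \alpha/c-1\}.$$
3. *For every $c$, we have $r^*\le\alpha/(1-c+\alpha c)$.*

## 4 Our proposed framework for maximizing $F(\mathcal S)$

In this section, we first establish two linear comparison inequalities. Then, we turn them into an algorithm and state its guarantees.

### 4.1 Characterization of $F(\mathcal S)$

Let $f$ be any nonnegative monotone $\alpha$-submodular function. For $y\in[0,1]^n$, we write $X\sim y$ for a set containing each $i$ independently with probability $y_i$. Let $G(y)=\mathbb E[f(X)]$ be the multilinear extension, and let $\Delta_if(X)=f(X\cup\{i\})-f(X\setminus\{i\})$. Then $\partial_iG(y)=\mathbb E[\Delta_if(X)]$. Coupling the random sets gives

$$\partial_iG(y)\ge\alpha\,\partial_iG(y')\ge0\qquad\text{whenever }y\le y'. \tag{2}$$

Let $\mathcal P=\{x\in[0,1]^n:\sum_ix_i=k\}$. Each rule below maps $x\in\mathcal P$ to probabilities $z$ and a direction $g$. In both theorems, $o$ is the indicator vector of an arbitrary $k$-element set $O$ (Proven in Appendices B.1 and B.2).

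**Theorem 3 (Exponential rule)** *Let $t_c=-\ln(1-c)/c$ and $y_i(t)=1-e^{-tx_i}$. Define*

$$z=y(t_c),\qquad g_i=\int_0^{t_c}e^{\alpha(t-t_c)}(1-y_i(t))\,\partial_iG(y(t))\,dt.$$

*Then $\sum_iz_i\le k$ and $G(z)\ge r_1f(O)-\langle g,o-x\rangle$.*

**Theorem 4 (Affine rule)** *Assume $m>\alpha/4$. Let $L=R+m$, $\sigma=L^2-m^2-m$ and $\kappa=\sigma/(R^2(\alpha+R)^2)$. Define*

$$z_i=\frac{m^2+\sigma x_i}{L^2},\qquad g_i=\kappa\big[(1-z_i)p_i+\alpha^2z_iq_i\big],$$

*where $p=\int_0^1\nabla G(\tau z)\,d\tau$ and $q=\int_0^1\nabla G(\mathbf 1-\tau(\mathbf 1-z))\,d\tau$. Then $z\in\mathcal P$ and $G(z)\ge r_2f(O)-\langle g,o-x\rangle$.*

The assumption $m>\alpha/4$ holds whenever $r_2>r_1$ (Lemma 9).

*Proof sketches of Theorems 3 and 4:* For Theorem 3, we integrate a greedy differential inequality along $y(t)$. For Theorem 4, we move from $o$ to $z$ and bound the change in $G$ using $p$ and $q$. In each coordinate, the remainder is a combination of $p_i/\alpha-q_i\ge0$ and $q_i\ge0$. Our choice of $z$ makes both coefficients nonnegative multiples of squares.

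### 4.2 DENSE-SELECT: Approximation algorithm for maximizing $F(\mathcal S)$

**Outline of DENSE-SELECT.** Algorithm 1 first collects a small set $\mathcal A$ of events with large gains. It then works with $f(X)=F(\mathcal A\cup X)$ and $\hat f(X)=\widehat F(\mathcal A\cup X)$, and drives the linear error down by gradient ascent. It chooses the rule and estimates $g$ as follows.

- If $r_1\ge r_2$, it uses the exponential rule. It draws $t\in[0,t_c]$ with density proportional to $e^{\alpha t}$, draws $X\sim y(t)$, and sets $\hat g_i=(r_1/\alpha)\hat f(i\,|\,X)$.
- Otherwise, it uses the affine rule. It draws $\tau\in[0,1]$ uniformly, draws $X\sim\tau z$ and $X'\sim\mathbf 1-\tau(\mathbf 1-z)$, and sets $\hat g_i=\kappa[(1-z_i)\Delta_i\hat f(X)+\alpha^2z_i\Delta_i\hat f(X')]$.

Each estimate takes at most $2n+2$ trainings.

---

**Algorithm 1** DENSE-SELECT

**Require:** The events $\mathcal H$, the budget $k$, the parameter $\alpha$, an accuracy $\delta\in(0,1)$.

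1. If $c\le\delta/50$, return the output of stochastic greedy with $\lceil c^{-1}\ln(2/\delta)\rceil$ independent uniform draws from $\mathcal H$ per step.
2. If $1-c\le\alpha\delta/2$, return a uniformly random $k$-set.
3. If $k<\max\{9/(\alpha\delta)^2,\ 1024/(c^2(1-c)^3)\}$, return a $k$-set maximizing $\widehat F$, found by enumeration.
4. Set $M=\widehat F(\mathcal H)-\widehat F(\emptyset)$. If $M\le0$, return $\emptyset$. Otherwise, set
$$\vartheta=\frac{9M}{\alpha\delta k},\qquad B=\frac{12\vartheta}{\alpha(1-c)},\qquad J=\Big\lceil\Big(\frac{486}{\alpha^3\delta^2c^2(1-c)}\Big)^2\Big\rceil.$$
5. Starting from $\mathcal A=\emptyset$, scan the events once and add $e$ whenever $\widehat F(e\,|\,\mathcal A)>\vartheta$.
6. Set $x^1=c\mathbf 1$. For $j\in[J]$, compute $z^j$ and $\hat g^j$ from $x^j$, and let $x^{j+1}$ be the Euclidean projection of $x^j+\hat g^j/(B\sqrt J)$ onto $\mathcal P$.
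7. Draw $j\in[J]$ uniformly and $X\sim z^j$. Set $\mathcal W=\mathcal A\cup X$.
8. **Return** $\mathcal W$ if $|\mathcal W|\le k$, and a uniformly random $k$-subset of $\mathcal W$ otherwise.

---

**Approximation guarantees.** We now state our main result (Proven in Appendix B.3).

**Theorem 5** *Let $F$ be monotone and $\alpha$-submodular, and let $0\le F-\widehat F\le\epsilon$. For all $1\le k<n$ and $\delta\in(0,1)$, Algorithm 1 returns a set $\mathcal S$ with $|\mathcal S|\le k$ and*

$$\mathbb E[F(\mathcal S)]\ge\big(r(\alpha,k/n)-\delta\big)F(\mathcal S^*)-k\epsilon. \tag{3}$$

*It uses at most $C(\alpha,\delta)\,n$ trainings. The factor $C$ is polynomial in $1/(\alpha\delta)$ unless line 3 returns, in which case $n$ itself is bounded by such a polynomial.*

Together with Theorem 2, this gives the following (Proven in Appendix B.4).

**Corollary 6 (Optimality)** *Let $\alpha\in(0,1]$ and let $c\in(0,1)$ be rational.*

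1. *If $c\le\alpha/2$, then $r^*=r=1-(1-c)^{\alpha/c}$.*
2. *If $c=1/2$, then $r^*=r=1-(1+\alpha)^{-2}$.*
3. *If $c\le1/2$, then $0.99\,r^*\le r\le r^*$.*
4. *For every fixed $c$, we have $r/r^*\to1$ as $\alpha\to0$.*

Table 1 evaluates these bounds.

| $\alpha$ | $c$ | $1-e^{-\alpha}$ [1] | Theorem 5 | Upper bound (Theorem 2) |
|---|---|---|---|---|
| 0.1 | 0.3 | 0.0952 | **0.1282** | 0.1283 |
| 0.5 | 0.3 | 0.3935 | **0.4481** | 0.4510 |
| 0.5 | 0.4 | 0.3935 | **0.4990** | 0.5000 |
| 0.5 | 0.5 | 0.3935 | **0.5556** | 0.5556 |
| 0.9 | 0.3 | 0.5934 | **0.6570** | 0.6570 |

Table 1: Approximation ratios as $\delta\to0$.

**Choice of $\alpha$.** Suppose that only a lower bound $\alpha_0\le\alpha$ is known. One can run Algorithm 1 for each value $\alpha_0(1+\delta)^j\le1$ and keep the output with the largest $\widehat F$. Both $r_1$ and $r_2$ are concave in $\alpha$ and vanish at zero, so this costs at most a further $\delta\,\mathrm{OPT}+\epsilon$.

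For MTPPs, the lower bounds on $\alpha$ in [1, Theorems 4 and 6] are quotients of uniform lower and upper bounds on all marginal gains. Such a quotient can be far below the true $\alpha$. In terms of this quotient alone, the optimal ratio has a simple form (Proven in Appendix B.4).

**Proposition 7** *Suppose that $\alpha_0D\le F(e\,|\,\mathcal S)\le D$ whenever $e\notin\mathcal S$. Then a uniformly random $k$-set has expected ratio at least $\alpha_0/(1-c+\alpha_0c)$. For fixed rational $c$, no larger ratio can be guaranteed on this class with $e^{o(n)}$ evaluations.*

## 5 Conclusion

We have improved the ratio in [1, Theorem 7] for every $\alpha$ and every budget fraction, with the same training error and linearly many trainings. The new ratio is optimal for $c\le\alpha/2$ and for $c=1/2$, and it is within one percent of optimal in between.

Several questions remain. We do not determine the exact optimal ratio for $\alpha/2<c<1/2$, or for $c>1/2$ with $\alpha<1$. Unlike stochastic greedy, our algorithm also trains on sets larger than $k$. Finally, its constants are large and depend polynomially on $1/\delta$, so a practical version needs further work.

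# Supplementary Material

## A Hardness analysis

We first reduce the construction of hard instances to a problem in two variables.

**Lemma 8** *Let $l<1$, let $\Phi$ be a Lipschitz function on the triangle $\{(u,v):l\le v\le u\le1\}$ with $\Phi(1,l)>\Phi(l,l)$, and let $h(t)=\frac{d}{dt}\Phi(t,t)$. Suppose that continuous, nonnegative, coordinatewise non-increasing functions $U,V$ satisfy*

$$\alpha U\le\Phi_u\le U,\qquad\alpha V\le\Phi_v\le V \tag{4}$$

*almost everywhere, and*

$$\alpha U(t,t)\le c\,h(t)\le U(t,t),\qquad\alpha V(t,t)\le(1-c)h(t)\le V(t,t) \tag{5}$$

*for almost every $t$. Then, with $t_0=l+c(1-l)$,*

$$r^*(\alpha,c)\le\frac{\Phi(t_0,t_0)-\Phi(l,l)}{\Phi(1,l)-\Phi(l,l)}.$$

**Proof.** After rescaling both variables and subtracting a constant, we may assume that $l=0$ and $\Phi(0,0)=0$. Fix a small $\eta>0$. For $(u,v)\in[0,1]^2$, put $t=cu+(1-c)v$ and

$$\pi(u,v)=\big(\max\{t,\ u-(1-c)\eta\},\ \min\{t,\ v+c\eta\}\big).$$

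This map is Lipschitz, coordinatewise non-decreasing, and takes values in the triangle. It equals $(t,t)$ when $u-v\le\eta$, and it is a translation otherwise.

Let $\Psi=\Phi\circ\pi$. Using (5) in the first region and (4) in the second, we get $\alpha\,U\circ\pi\le\Psi_u\le U\circ\pi$ almost everywhere. By integration and continuity, every increment $\Psi(u+d,v)-\Psi(u,v)$ with $d>0$ lies in $[\alpha I,I]$, where

$$I=\int_u^{u+d}U(\pi(s,v))\,ds.$$

The quantity $I$ is nonnegative and non-increasing in $(u,v)$. The same holds for increments in $v$, with $V$ in place of $U$. Hence, for every $k$-set $O$, the function

$$F_O(\mathcal S)=\Psi\Big(\frac{|\mathcal S\cap O|}{k},\frac{|\mathcal S\setminus O|}{n-k}\Big)$$

is monotone and $\alpha$-submodular. By (5), so is $F_0(\mathcal S)=\Phi(|\mathcal S|/n,|\mathcal S|/n)$.

Draw $O$ uniformly. For a fixed $\mathcal S$, we have $t=|\mathcal S|/n$ and $u-t=(1-c)(u-v)$. Here $u$ is the average of $k$ draws without replacement from a zero-one population with mean $t$. Hoeffding's inequality for such draws [18] states that $\Pr(u-t>s)\le e^{-2ks^2}$. Thus

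$$\Pr\big(F_O(\mathcal S)\ne F_0(\mathcal S)\big)\le e^{-2k(1-c)^2\eta^2}.$$

Fix the random bits of an algorithm with $e^{o(n)}$ evaluations, and run it on $F_0$. By a union bound, with probability $1-o(1)$ the function $F_O$ agrees with $F_0$ on all its queries and on its output. In that event, its output on $F_O$ has value at most $\Phi(c,c)$. On the other hand, $F_O(O)=\Phi(1-(1-c)\eta,c\eta)$. Averaging over the random bits, some $O$ has expected ratio at most $\Phi(c,c)/F_O(O)+o(1)$. Letting $\eta\to0$ proves the lemma. ∎

**Proof of Theorem 2.** We apply Lemma 8 three times.

*Part 1.* Let $l=0$ and $\gamma=\alpha/c-1\ge1$. Take

$$\Phi=1-(1-u)(1-v)^\gamma,\quad U=(1-v)^\gamma,\quad V=(\gamma+1-\alpha)(1-u)(1-v)^{\gamma-1}.$$

Then $\Phi_u=U$ and $\Phi_v=\frac{\gamma}{\gamma+1-\alpha}V$, and this fraction lies in $[\alpha,1]$ because $\gamma\ge\alpha$. On the diagonal, $ch=\alpha U$ and $(1-c)h=V$. Finally, $\Phi(0,0)=0$, $\Phi(c,c)=r_1$ and $\Phi(1,0)=1$.

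*Part 2.* Let $l=-m$, so that $t_0=0$, and let $b=c/\alpha$. Take

$$U=\begin{cases}b(1-v),&v\ge0,\\ b(1-\lambda v),&v\le0,\end{cases}\qquad V=\begin{cases}2b(1-c)(1-u),&u\ge0,\\(1-c)(2b-\lambda u),&u\le0.\end{cases}$$

We define $\Phi$ by three pieces, which agree on their common boundaries.

| Region | $\Phi$ | $\Phi_u$ | $\Phi_v$ |
|---|---|---|---|
| $v\ge0$ | $b(u+v-uv)$ | $U$ | $\frac{1}{2(1-c)}V$ |
| $v\le0\le u$ | $b(u+\lambda v-\lambda uv)$ | $U$ | $\frac{\lambda}{2(1-c)}V$ |
| $u\le0$ | $(1-b\lambda)u+b\lambda v-\frac\lambda2uv$ | $1-b\lambda-\frac\lambda2v$ | $b\lambda-\frac\lambda2u$ |

Since $\alpha\le2c\le1$, we have $2\alpha(1-c)\le\lambda\le1\le2(1-c)$. Moreover, $1-b\lambda=\min\{1-2c(1-c),\,b\}$ lies in $[\frac12,b]$. Therefore, each of

$$2c,\qquad\frac1{2b},\qquad\frac{1-b\lambda}{b},\qquad\frac{\lambda}{2(1-c)},\qquad\frac1{2(1-c)}$$

lies in $[\alpha,1]$. This gives (4) in the first two regions.

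In the third region, $u,v\le0$. Comparing coefficients shows that $\Phi_u/U$ lies between $\frac{1-b\lambda}b$ and $\frac1{2b}$, and that $\Phi_v/V$ lies between $\frac\lambda{2(1-c)}$ and $\frac1{2(1-c)}$. So (4) holds there too.

For $t>0$, we have $h=2b(1-t)$, so $ch=2cU$ and $(1-c)h=V$. For $t<0$, we have $h=1-\lambda t$, so $ch=\alpha U$ and $(1-c)h/V\in[\frac1{2b},1]$. This gives (5).

Finally, $\Phi(0,0)-\Phi(-m,-m)=m+\lambda m^2/2$ and $\Phi(1,-m)-\Phi(0,0)=b$. The quotient of these two numbers is $\bar\omega$, so Lemma 8 gives the bound $\bar\omega/(1+\bar\omega)$.

*Part 3.* Let $l=0$ and $\chi(t)=\alpha t+(1-\alpha)\max\{t-c,0\}$. Take $\Phi=c\chi(u)+(1-c)\chi(v)$, $U=c$ and $V=1-c$. Conditions (4) and (5) hold because $\chi'\in[\alpha,1]$. The resulting bound is $\chi(c)/(c\chi(1))=\alpha/(1-c+\alpha c)$. ∎

## B Proofs of the technical results in Section 4

We write $\omega_j=r_j/(1-r_j)$. Expanding the definitions gives

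$$\omega_1=(1+m)^{\alpha/c}-1,\qquad\omega_2=(\alpha+R)^2-1=\alpha(\alpha+2R+m-1). \tag{6}$$

Adding the elements of $O$ to $X$ one at a time, Definition 1 gives

$$\sum_{i\in O}f(i\,|\,X)\ge\alpha\big(f(O)-f(X)\big). \tag{7}$$

### B.1 The exponential rule

**Proof of Theorem 3.** By concavity, $\sum_iz_i\le n(1-e^{-ct_c})=k$.

Let $w_i(t)=(1-y_i(t))\partial_iG(y(t))$, which equals $\mathbb E[f(i\,|\,X)]$ for $X\sim y(t)$. The chain rule and (7) give

$$\frac d{dt}G(y(t))=\langle w(t),x\rangle\ge\alpha\big(f(O)-G(y(t))\big)-\langle w(t),o-x\rangle.$$

Multiply by $e^{\alpha(t-t_c)}$ and integrate over $[0,t_c]$. Since $G(\mathbf 0)\ge0$ and $1-e^{-\alpha t_c}=r_1$, the claim follows. ∎

### B.2 The affine rule

**Proof of Theorem 4.** We proceed in three steps.

*Feasibility and constants.* From $m>\alpha/4$, we get $R>1-\alpha/2\ge1/2$. Hence $\sigma=R^2+(2R-1)m>0$, and

$$\frac{m^2}{L^2}\le z_i\le1-\frac m{L^2},\qquad0<\kappa\le1+\frac{2m}R\le\frac4{1-c}. \tag{8}$$

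Since $c(m^2+m)=m^2$, we have $m^2+\sigma c=cL^2$. Thus $\sum_iz_i=k$ and $z\in\mathcal P$. Define

$$a=\frac{R^2}\sigma,\qquad\beta=\frac{m^2-(1-\alpha)(L-1)^2}\sigma.$$

We claim that $\beta\ge0$. If $m\le1$, then $0\le1-R<\alpha/2<2m$, so $|L-1|\le m$. If $m\ge1$, then $0\le L-1\le m(1+\alpha/2)$, while $\sqrt{1-\alpha}\le1-\alpha/2$. The claim follows in both cases.

Expanding $(L-1)^2=(R+(m-1))^2$ and using $(1-\alpha)(m-1)=m-R^2$, we obtain $\sigma(1+\beta)=R^2(\alpha+2R+m-1)$. By (6), this says

$$\alpha(1+\beta)=a\,\omega_2. \tag{9}$$

*Two square identities.* Put $\varphi_i=az_i-x_i(1-z_i)$ and $\psi_i=\alpha(1-x_i)z_i-\beta(1-z_i)$. Substituting $\sigma x_i=L^2z_i-m^2$ gives

$$\sigma\varphi_i=(Lz_i-m)^2,\qquad\sigma(\varphi_i+\psi_i)=(1-\alpha)(Lz_i-L+1)^2.$$

Indeed, both sides of each identity are quadratics in $z_i$ with the same leading and constant coefficients. Their linear coefficients agree because $R^2=(L-m)^2=1-\alpha+\alpha m$.

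By (2), $p_i/\alpha\ge q_i\ge0$. Hence $\varphi_i(p_i/\alpha-q_i)+(\varphi_i+\psi_i)q_i\ge0$, which rearranges to

$$\frac{x_i(1-z_i)p_i}\alpha-\alpha(1-x_i)z_iq_i\le\frac a\alpha z_ip_i-\beta(1-z_i)q_i. \tag{10}$$

*Comparison with $O$.* The point $(1-\tau)o+\tau z$ lies between $\tau z$ and $\mathbf 1-\tau(\mathbf 1-z)$. We integrate $\nabla G$ along this segment. We apply (2) with the lower point for $i\in O$, and with the upper point for $i\notin O$. This yields

$$f(O)-G(z)\le\sum_i\Big[\frac{o_i(1-z_i)p_i}\alpha-\alpha(1-o_i)z_iq_i\Big].$$

The right side is affine in $o$, with gradient $g/(\alpha\kappa)$. We bound its value at $x$ by (10), and use

$$\langle z,p\rangle=G(z)-G(\mathbf 0)\le G(z),\qquad\langle\mathbf 1-z,q\rangle=G(\mathbf 1)-G(z)\ge f(O)-G(z).$$

Since $\beta\ge0$, we obtain

$$(1+\beta)\big(f(O)-G(z)\big)\le\frac a\alpha G(z)+\frac{\langle g,o-x\rangle}{\alpha\kappa}.$$

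Multiply by $\alpha/a$, and use (9) together with $a\kappa=1/(1+\omega_2)$. The result is

$$\omega_2f(O)\le(1+\omega_2)\big(G(z)+\langle g,o-x\rangle\big),$$

which is the claim. ∎

### B.3 Approximation guarantees of Algorithm 1

**Proof of Theorem 5.** The output always has at most $k$ elements. If $k\epsilon\ge\mathrm{OPT}$, then (3) follows from $F\ge0$. We therefore assume $\epsilon<\mathrm{OPT}/k$.

*The early returns.* Suppose that line 1 returns. In each of its $k$ steps, stochastic greedy adds the drawn event $e$ with the largest $\widehat F(\mathcal S\cup\{e\})$. Its true gain is within $\epsilon$ of the best drawn gain. With probability at least $1-\delta/2$, some draw lies in $\mathcal S^*$, and the first such draw is uniform on $\mathcal S^*$. By (7), the expected gain is at least

$$(1-\delta/2)\frac\alpha k\big(\mathrm{OPT}-F(\mathcal S)\big)-\epsilon.$$

Iterating gives $\mathbb E[F(\mathcal S)]\ge(1-e^{-\alpha}-\delta/2)\mathrm{OPT}-k\epsilon$.

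In this case $m\le\delta/25$. Since $t_c\le1+m$, we have $r_1\le1-e^{-\alpha}+m$. If $r_2>r_1$, then (6) and Lemma 9 give $r_2\le\omega_2\le3\alpha<12m$. Thus $r\le1-e^{-\alpha}+\delta/2$, and (3) holds.

If line 2 returns, Lemma 10 with $\mathcal W=\mathcal H$ gives a ratio of at least $1-(1-c)/(\alpha c)\ge1-\delta$. If line 3 returns, its output has value at least $\mathrm{OPT}-\epsilon$. From now on, we assume that none of these three lines returns.

*Bounding the gains.* Lemma 10 gives $F(\mathcal H)\le\mathrm{OPT}/(\alpha c)$. Since $\epsilon\le F(\mathcal H)/2$,

$$0<\tfrac12F(\mathcal H)\le M\le\tfrac32F(\mathcal H)\le\frac{3\,\mathrm{OPT}}{2\alpha c}. \tag{11}$$

In particular, $\vartheta\ge\epsilon$. The gains accepted in line 5 telescope, so $|\mathcal A|\vartheta\le F(\mathcal H)+\epsilon\le3M$. Hence $|\mathcal A|\le\alpha\delta k/3$.

The function $f(X)=F(\mathcal A\cup X)$ is nonnegative, monotone and $\alpha$-submodular, and $f(\mathcal S^*)\ge\mathrm{OPT}$. An event rejected in line 5 had true gain at most $2\vartheta$ at a subset of $\mathcal A$. So every gain of $f$ is at most $2\vartheta/\alpha$, and every gain of $\hat f$ has absolute value at most $3\vartheta/\alpha$. By Lemma 9 and (8), $|\hat g_i|\le B$ under either rule.

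*Bounding the linear error.* Let $o$ be the indicator vector of $\mathcal S^*$, and let $s=1/(B\sqrt J)$. Projection does not increase the distance to $o\in\mathcal P$, so

$$2s\langle\hat g^j,o-x^j\rangle\le\|x^j-o\|^2-\|x^{j+1}-o\|^2+s^2nB^2.$$

We sum over $j$ and use $\|x^1-o\|^2\le n$ and (11). This gives

$$\frac1J\sum_j\langle\hat g^j,o-x^j\rangle\le\frac{nB}{\sqrt J}\le\frac{162\,\mathrm{OPT}}{\alpha^3\delta c^2(1-c)\sqrt J}\le\frac\delta3\mathrm{OPT}. \tag{12}$$

*Bounding the training error.* We show that, for each fixed $x\in\mathcal P$,

$$\langle g-\mathbb E[\hat g],o-x\rangle\le k\epsilon. \tag{13}$$

Both estimators are linear in $\hat f$ and are unbiased when $\hat f=f$. Hence $g-\mathbb E[\hat g]$ is the formula for $g$ applied to $\xi=f-\hat f$, which takes values in $[0,\epsilon]$.

For the exponential rule, $\sum_i(o_i-x_i)=0$. So the left side of (13) equals

$$\frac{r_1}\alpha\,\mathbb E\sum_i(o_i-x_i)\,\xi(X\cup\{i\})\le\frac{r_1}\alpha k\epsilon\le k\epsilon,$$

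where the last step uses Lemma 9.

For the affine rule, let $\Xi$ be the multilinear extension of $\xi$. For $y\in(0,1)^n$ and $X\sim y$, the variables $(\mathbf 1[i\in X]-y_i)/\sqrt{y_i(1-y_i)}$ are orthonormal and have mean zero. Their inner products with $\xi(X)$ are $\sqrt{y_i(1-y_i)}\,\partial_i\Xi(y)$. Bessel's inequality gives

$$\sum_iy_i(1-y_i)\big(\partial_i\Xi(y)\big)^2\le\operatorname{Var}\xi(X)\le\epsilon^2/4.$$

Since $L\le2/(1-c)$, (8) implies $z_i(1-z_i)\ge\nu$, where $\nu=c^2(1-c)/8$. On both paths of Theorem 4, we then have $y_i(1-y_i)\ge\tau\nu$. Thus $\|\nabla\Xi(y)\|\le\epsilon/(2\sqrt{\tau\nu})$, and integration over $\tau$ gives $\|g-\mathbb E[\hat g]\|\le2\kappa\epsilon/\sqrt\nu$. Also, $\|o-x\|^2\le2k$. By Cauchy–Schwarz and (8), the left side of (13) is at most

$$\epsilon\sqrt{\frac{1024\,k}{c^2(1-c)^3}}\le k\epsilon,$$

because line 3 did not return.

*Rounding.* Apply Theorem 3 or Theorem 4 at each $x^j$, and use (13) conditionally on $x^j$. Averaging over $j$ and using (12), we get

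$$\mathbb E[F(\mathcal W)]\ge(r-\delta/3)\mathrm{OPT}-k\epsilon.$$

Given $z^j$, the size $|X|$ has mean and variance at most $k$. Hence

$$\mathbb E\max\{|\mathcal W|-k,0\}\le\frac{\alpha\delta k}3+\sqrt k\le\frac{2\alpha\delta k}3.$$

By Lemma 10, line 8 loses at most $2\delta\,\mathrm{OPT}/3$ in expectation. This proves (3).

*Number of trainings.* Line 1 uses at most $n\ln(2/\delta)+k$ trainings. After line 2, both $1/c$ and $1/(1-c)$ are $O(1/(\alpha\delta))$. So $J$ and the threshold in line 3 are polynomially bounded in $1/(\alpha\delta)$. If line 3 returns, then $n=k/c$ is bounded by such a polynomial, and there are at most $2^n$ trainings. Otherwise, there are at most $n+2+J(2n+2)$. ∎

### B.4 Optimality of the guarantees

**Proof of Corollary 6.** Theorem 5 gives $r\le r^*$, so part 1 follows from Theorem 2(1). At $c=1/2$, we have $m=R=1$ and $\lambda=\alpha$. Then $\bar\omega=2\alpha+\alpha^2=\omega_2$, which proves part 2. For fixed $c$, both $r_2$ and the bound in Theorem 2(3) equal $\alpha/(1-c)+O(\alpha^2)$, which proves part 4.

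For part 3, we may assume $\alpha/2\le c\le1/2$. Put $\bar r=\bar\omega/(1+\bar\omega)$ and

$$d_j=1-\frac{r_j}{\bar r}=\frac{\bar\omega-\omega_j}{\bar\omega(1+\omega_j)}.$$

It suffices to show that $d_1\le0.01$ or $d_2\le0.01$. Let $\gamma=\alpha/c-1\in[0,1]$. The condition $\gamma\ge2\alpha(1-c)$ is equivalent to $\gamma\ge2m/(1+m^2)$.

*Case 1: $\gamma\ge2m/(1+m^2)$.* Here $\lambda=\gamma$, so $\bar\omega=(1+\gamma)(m+\gamma m^2/2)$. This is the second-order Taylor polynomial of $\omega_1=(1+m)^{1+\gamma}-1$, and Taylor's theorem gives

$$0\le\bar\omega-\omega_1\le(1+\gamma)\gamma(1-\gamma)m^3/6.$$

Since $1-\gamma\le(1-m)^2$, we obtain

$$d_1\le\frac{m^2(1-m)^2}{6(1+m)}.$$

This is at most $1/2400$ for $m\le0.05$, and at most $1/(96\cdot1.05)<0.01$ for $0.05\le m\le1$.

*Case 2: $\gamma\le2m/(1+m^2)$.* Here $\bar\omega=\alpha(1+m+\alpha m)$, and (6) gives $\bar\omega-\omega_2=\alpha(1-R)^2$. As $R\le1$,

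$$\sqrt{d_2}=\frac{1-R}{(\alpha+R)\sqrt{1+m+\alpha m}}.$$

The case assumption gives $\alpha=c(1+\gamma)\le m(1+m)/(1+m^2)\le1.21m$. Hence

$$1-R^2=\alpha(1-m)\le\alpha-\alpha^2/1.21\le0.3025,$$

and so $R\ge0.835$. Dividing the first bound by $1+R$ gives $10(1-R)\le5.45\alpha-4.5\alpha^2$. Moreover,

$$1+m+\alpha m\ge1+0.82\alpha+0.82\alpha^2\ge(0.95+0.6\alpha)^2,$$

$$(\alpha+0.835)(0.95+0.6\alpha)-(5.45\alpha-4.5\alpha^2)\ge5.1\alpha^2-4\alpha+0.79>0.$$

The last inequality in each line holds because the relevant quadratic has negative discriminant. Therefore $\sqrt{d_2}<0.1$. ∎

**Proof of Proposition 7.** For every $k$-set $\mathcal S$, we have $|\mathcal S\setminus\mathcal S^*|=|\mathcal S^*\setminus\mathcal S|$. Hence

$$\mathrm{OPT}\le F(\mathcal S\cup\mathcal S^*)-\alpha_0D|\mathcal S\setminus\mathcal S^*|\le F(\mathcal S)+(1-\alpha_0)D|\mathcal S^*\setminus\mathcal S|.$$

For uniform $\mathcal S$, we have $\mathbb E|\mathcal S^*\setminus\mathcal S|=k(1-c)$. Combining this with $Dk\le F(\mathcal S)/\alpha_0$ gives the ratio. For hardness, the instances of Theorem 2(3) with $\alpha=\alpha_0$ have all their gains in $[\alpha_0/n,1/n]$. ∎

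## C Additional theoretical results

**Lemma 9** *If $r_2>r_1$, then $m>\alpha/4$. If $r_1\ge r_2$, then $r_1\le\alpha$.*

**Proof.** By (6), $\omega_2>\alpha(1+m)$ is equivalent to $R>1-\alpha/2$, and hence to $m>\alpha/4$. Note also that $\alpha m/c=\alpha(1+m)$.

If $c>\alpha$, then $m>\alpha/4$, and Bernoulli's inequality gives $\omega_1\le\alpha(1+m)<\omega_2$. If $c\le\alpha$, it gives $\omega_1\ge\alpha(1+m)$ and $(1-c)^{\alpha/c}\ge1-\alpha$. Both claims follow in each case. ∎

**Lemma 10** *Let $|\mathcal W|\ge k$, and let $\mathcal S$ be a uniformly random $k$-subset of $\mathcal W$. Then*

$$\mathbb E[F(\mathcal S)]\ge F(\mathcal W)-\frac{|\mathcal W|-k}{\alpha k}\,\mathrm{OPT}.$$

**Proof.** Order $\mathcal W$ uniformly at random as $e_1,e_2,\dots$. Let $\mathcal W_j$ be its first $j$ elements, and let $\mu_j=\mathbb E[F(e_j\,|\,\mathcal W_{j-1})]$. For $i\le j$, symmetry and Definition 1 give

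$$\mu_i=\mathbb E[F(e_j\,|\,\mathcal W_{i-1})]\ge\alpha\mu_j.$$

Averaging over $i\le k$ shows that $\mu_j\le\mathbb E[F(\mathcal W_k)]/(\alpha k)\le\mathrm{OPT}/(\alpha k)$ for every $j>k$. Summing over these $j$ proves the lemma. ∎
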